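# BFGS Escapes Strict Saddle Points at the Lanczos Rate from Random Nearby Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods are often observed to cross plateaus of non-convex objectives on which gradient methods stall. However, the BFGS matrix is positive definite and cannot represent negative curvature, and the known fast escape guarantees concern other algorithms. In this paper, we prove such a guarantee for the classical full-memory BFGS method with an arbitrary Wolfe line search. Consider a strict saddle point in $\mathbb R^n$ whose Hessian is locally Lipschitz, has norm at most $L$ and has smallest eigenvalue $-\mu$. Our contributions are as follows: (1) Started with the matrix $I/L$ at a random point within an inverse polynomial distance of the saddle point, BFGS descends below the saddle value in $O(\min\{\sqrt{L/\mu},\,n\}\log\frac{nL}{\mu\delta})$ iterations with probability at least $1-\delta$. No restart, damping or negative curvature step is used, and the saddle point may be degenerate. (2) The factor $\sqrt{L/\mu}$ is optimal among Krylov methods, whereas gradient descent under the same line search conditions can need the factor $L/\mu$. (3) The guarantee extends to orthant faces of non-convex regularized problems under strict complementarity. In contrast, the HONOR algorithm, with its sign alignment, its update safeguard and a suitable non-scalar initial matrix, is attracted to a saddle point for an open set of MCP least squares problems.

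## 1 Introduction

Non-convex penalties such as SCAD, MCP and the Log-Sum Penalty (LSP) are widely used in sparse learning. They create saddle points, and a saddle point with weak negative curvature is surrounded by a plateau [5]. Gong and Ye [9] proposed the hybrid quasi-Newton algorithm HONOR for these problems. In some of their experiments it reached much lower objective values than a proximal gradient method, and they suggested that it may be able to escape from high error plateaus. Their theory gives only criticality of limit points. This leaves a basic question: does a quasi-Newton update help an algorithm to get past a saddle point?

Gradient descent avoids strict saddle points almost surely, with small constant steps [13] or a modified backtracking rule [14]. However, its escape time scales like $L/\mu$. Perturbed accelerated gradient descent [11] and accelerated negative curvature searches [1] improve this to $\sqrt{L/\mu}$ up to logarithmic factors, which is the rate of the Lanczos method [12]. They rely on momentum or polynomials tuned to a target curvature. Newton-type methods detect negative curvature inside a Krylov solver [17, 18], which requires Hessian-vector products. The quasi-Newton method of [10] has an improved first-order complexity, but it replaces BFGS by an online learning update.

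For BFGS itself, the trace and determinant analysis of Powell [16] and recent complexity bounds such as [7] assume convexity. Without convexity, BFGS may even fail to approach a critical point [4, 6]. The closest result to ours is classical: on an exact quadratic with exact line searches, BFGS coincides with the conjugate gradient method [15], which detects negative curvature at the Lanczos rate [17]. This equivalence is lost once a step is inexact or the function is not quadratic.

In this paper, we show that the Lanczos rate survives both changes, for starting points close to the saddle point. The main observation is that BFGS amplifies negative curvature even though it never represents it. Measure the Hessian in the current BFGS metric, and take the component of the gradient along its lowest eigenvector. On a quadratic, every BFGS update increases this component, whatever the step size. The total increase also controls the size of the BFGS matrix, which makes the argument stable under a change of the Hessian. A Riccati inequality then forces growth at the accelerated rate. To our knowledge, this is the first escape time bound for classical BFGS with an inexact line search.

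The result is local and concerns full memory. We also show that it does not transfer to HONOR as published.

## 2 Saddle Points in Non-convex Sparse Learning

The motivating problem is

$$\min_x\ \Big\{F(x)=l(x)+\sum_i\rho(|x_i|)\Big\},\tag{1}$$

where $l$ is continuously differentiable and bounded from below. The penalty $\rho$ is concave, non-decreasing and continuously differentiable on $[0,\infty)$, with $\rho(0)=0<\rho'(0)$.

The function $F$ is differentiable on each orthant face, so we study a general function $f:\mathbb R^n\to\mathbb R$ and return to (1) in Corollary 1. A point $\bar x$ is a *strict saddle point* if $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)$ has a negative eigenvalue.

Our deterministic result makes the following assumptions about the starting point $x_0$ and a target decrease $D$. The constant $c\in(0,1/4)$ is fixed by the line search in Section 3.

**(A1)** $A$ is a symmetric matrix with $\|A\|\le L$, where $L\ge1$. Its smallest eigenvalue is $-\mu<0$, with a unit eigenvector $u_0$ such that $w_0=(\nabla f(x_0)^Tu_0)^2>0$.

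**(A2)** $D\ge\|\nabla f(x_0)\|^2$ and $X\ge 8L^2D/(c\mu w_0)$. The function $f$ is $C^2$ on a neighborhood of the ball $\mathcal B=\{x:\|x-x_0\|\le X^8\sqrt D\}$, and $\|\nabla^2f(x)-A\|\le X^{-13}$ on $\mathcal B$.

**Remark 1** *The matrix $A$ may be singular and may have any number of negative eigenvalues. No eigenvalue gap is assumed. For a quadratic, (A2) holds for all admissible $D$ and $X$. Near a strict saddle point, $D$ and $w_0$ both scale like the squared distance, so (A2) holds for typical starting points that are close enough. The exponents are not optimized.*

We will often use the following consequences of (A2):

$$X>32,\qquad \frac{L}{c\mu}\le\frac X8,\qquad \frac Lc\le\frac{LD}{cw_0}\le\frac X8.\tag{2}$$

## 3 The Optimization Algorithm: BFGS

Write $g_k=\nabla f(x_k)$. Fix $0<c_1<c_2<1$ and set $c=c_1(1-c_2)$. The Wolfe conditions for a step $s_k=x_{k+1}-x_k$ are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\tag{3}$$

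$$g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k.\tag{4}$$

Such a step exists along every descent direction if $f$ is $C^1$ and bounded from below.

---
**Algorithm 1:** BFGS

1. Initialize $x_0$ and $H_0=I$.
2. For $k=0,1,\dots$, as long as $g_k\ne0$:
   - Choose any $\alpha_k>0$ such that $s_k=-\alpha_kH_kg_k$ satisfies (3) and (4).
   - Set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.
   - Set $H_{k+1}=V_k^TH_kV_k+\dfrac{s_ks_k^T}{s_k^Ty_k}$, where $V_k=I-\dfrac{y_ks_k^T}{s_k^Ty_k}$.
---

Let $B_k=H_k^{-1}$ and $W_k=g_k^TH_kg_k$. Since $B_ks_k=-\alpha_kg_k$, the update can be written as

$$B_{k+1}=B_k-\frac{g_kg_k^T}{W_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{5}$$

**Remark 2** *The choice $H_0=I$ is a normalization. Running BFGS on $f$ from $H_0=I/L_0$ is the same as running it on $f/L_0$ from $I$. If $L_0\ge\|A\|$, our results then hold with $L=1$ and with $\mu/L_0$ in place of $\mu$. This is the form quoted in the abstract. Any other positive definite $H_0$ is covered by a linear change of variables.*

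**Remark 3** *The step sizes may be chosen adversarially. The analysis needs (4) only for steps that end in $\mathcal B$, and it uses $f$ outside $\mathcal B$ only through (3).*

## 4 Escape Analysis

We first present two propositions about a single update and one about a whole run. We then derive the escape theorems from them.

In the first two propositions, $A$ is any symmetric matrix, $B\succ0$, $g\neq0$ and $W=g^TB^{-1}g$. We take $s=-\alpha B^{-1}g$ with $\alpha>0$ and $y=As$, and we assume $s^Ty>0$. We write $g^+=g+y$, and $B^+$ is given by (5).

The first proposition describes how the update acts on the shifted matrix $A+\beta B$ (proof is provided in Supplement A). Part (i) is a form of Fletcher's eigenvalue monotonicity property [8].

**Proposition 1** *(i) If $A\preceq L'B$ with $L'\ge1$, then $A\preceq L'B^+$.*

*(ii) Call $\beta>0$ admissible if $G=A+\beta B\succ0$ and $m=g^TG^{-1}g<W/\beta$. For such $\beta$, let $z=W/(W-\beta m)>1$ and $G^+=A+\beta B^+$. Then*

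$$G^+\succeq G/z,\qquad \det G^+=(1+\beta)\det G/z.$$

*If moreover $2s^Tg+s^Ty\le-\nu W$, then*

$$(g^+)^T(G^+)^{-1}g^+\le zm\exp\Big(-\frac{\beta\nu}{z-1}\Big).\tag{6}$$

The next proposition is the key step (proof is provided in Supplement B). It shows that a single number $\gamma$ bounds both the growth of the negative component from below and the loss $z$ from above.

**Proposition 2** *Let $a,L'>0$ and $\epsilon\ge0$. Suppose that*

$$-(a+\epsilon)B\preceq A\preceq L'B,\qquad u^TBu=1,\qquad u^TAu\le-a+\epsilon.$$

*Let $w=(g^Tu)^2>0$, and assume $\tau=2\epsilon W/(aw)<1$. Then there exist $b>a+\epsilon$, $\gamma>0$ and a vector $u^+$ such that:*

*(i) $A+bB^+\succeq0$, $(A+bB^+)u^+=0$ and $(u^+)^TB^+u^+=1$;*

*(ii) $((g^+)^Tu^+)^2\ge(1-\tau)e^\gamma w$ and $L'+b\le L'e^\gamma$;*

*(iii) every $\beta>b$ is admissible, and $z\le e^{4\gamma}$ for $\beta=2b$.*

We next apply these facts along a run that has not yet achieved the decrease $D$ (proof is provided in Supplement C). Set

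$$\epsilon=2X^{-4},\qquad \nu=\frac{c}{2L},\qquad A_0=A,\qquad A_{k+1}=\int_0^1\nabla^2f(x_k+ts_k)\,dt.$$

**Proposition 3** *Let (A1) and (A2) hold. Suppose that $N\le X^2$ and $f(x_N)\ge f(x_0)-D$. Then there are numbers $\mu=a_0<a_1<\dots<a_N$, positive numbers $\gamma_k$ and vectors $u_k$ with the following properties. Write*

$$\Gamma_k=\sum_{j<k}\gamma_j,\qquad w_k=(g_k^Tu_k)^2,\qquad G_k=A_k+2a_kB_k,\qquad M_k=g_k^TG_k^{-1}g_k.$$

*For $0\le k\le N$:*

*(a) $-a_kB_k\preceq A_k\preceq(L+k\epsilon)B_k$, $\ A_ku_k=-a_kB_ku_k$ and $u_k^TB_ku_k=1$;*

*(b) $w_k\ge(1-\epsilon X)^ke^{\Gamma_k}w_0\ge\frac12e^{\Gamma_k}w_0$, $\ a_k\le2Le^{\Gamma_k}-L$ and $G_k\succeq\mu e^{-4\Gamma_k}I$;*

*(c) $\|H_k\|\le X^9$ and $\|x_k-x_0\|\le kX^6\sqrt D$.*

*For $0\le k<N$:*

*(d) $e^{\Gamma_k}\le\mu X/(2L)$, $\ \pm(A_{k+1}-A_k)\preceq\epsilon B_k$ and $2s_k^Tg_k+s_k^Ty_k\le-\nu W_k$;*

*(e) every $\beta>a_{k+1}$ is admissible for $(A_{k+1},B_k,g_k)$, and*

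$$\log\frac{M_{k+1}}{M_k}\le4\gamma_k-\frac{2a_{k+1}\nu}{e^{4\gamma_k}-1}.\tag{7}$$

We are now ready to bound the escape time.

**Theorem 1** *Let (A1) and (A2) hold, and set*

$$K=\Big\lceil\min\Big\{7\sqrt{\frac{L}{c\mu}},\ \frac{410\,nL}{c}\Big\}\log X\Big\rceil.\tag{8}$$

*In every run of Algorithm 1, each iterate with $f(x_k)\ge f(x_0)-D$ satisfies $g_k\ne0$ and $k\le K$. That is, the method cannot stop before it has decreased $f$ by more than $D$, and this takes at most $K+1$ steps.*

**Proof** Let $\Lambda=\log X$. By (2), $K+1\le7\sqrt{X/8}\,\log X+2\le X^2$. If $k\le K$ and $f(x_k)\ge f(x_0)-D$, then Proposition 3(b) gives $w_k>0$, so $g_k\ne0$.

Since $f(x_k)$ is decreasing, it remains to rule out $f(x_{K+1})\ge f(x_0)-D$. Assume that this inequality holds, and apply Proposition 3 with $N=K+1$.

By (d), we have $\Gamma_K\le\Lambda$. By (b), we have $M_0\le D/\mu$. The Cauchy–Schwarz inequality, together with (a) and (b), gives

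$$M_K\ge\frac{(g_K^Tu_K)^2}{u_K^TG_Ku_K}=\frac{w_K}{a_K}\ge\frac{w_0}{4L}.$$

Thus $M_0/M_K\le X$, and summing (7) yields

$$\sum_{k<K}\frac{2a_{k+1}\nu}{e^{4\gamma_k}-1}\le5\Lambda.\tag{9}$$

Fix $a>0$, and let $J$ be the number of indices $k<K$ with $a_{k+1}\ge a$. The function $\gamma\mapsto1/(e^{4\gamma}-1)$ is convex and decreasing, and the $\gamma_k$ sum to at most $\Lambda$. If $J\ge4\Lambda$, then Jensen's inequality and the bound $e^t-1\le2t$ on $[0,1]$ give

$$5\Lambda\ge\frac{2a\nu J}{e^{4\Lambda/J}-1}\ge\frac{a\nu J^2}{4\Lambda}.$$

In all cases, therefore,

$$J\le\Lambda\max\big\{4,\sqrt{20/(a\nu)}\big\}.\tag{10}$$

We now show that $K$ is smaller than both terms in (8).

(a) Taking $a=\mu$ in (10) gives $K\le\Lambda\sqrt{40L/(c\mu)}<7\Lambda\sqrt{L/(c\mu)}$.

(b) Let $\beta=\nu/64$. By (10), at most $51\Lambda/\nu$ indices $k<K$ have $2a_{k+1}>\beta$. The remaining indices form an initial segment $0\le k<k_1$. We bound $k_1$, assuming that it is positive.

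For $k\le k_1$, set $E_k=A_k+\beta B_k$ and $m_k=g_k^TE_k^{-1}g_k$. Then $E_k\succeq G_k$ and $E_k\succeq\frac\beta2B_k$. By Proposition 3(d) and (2),

$$(1-\iota)E_k\preceq A_{k+1}+\beta B_k\preceq(1+\iota)E_k,\qquad \iota=2\epsilon/\beta\le2X^{-2}.$$

In particular, $(1+\iota)^{k_1}\le X$ and $(1-\iota)^{-k_1}\le X$.

For $k<k_1$, apply Proposition 1(ii) to $A_{k+1}+\beta B_k$, whose update is $E_{k+1}$. Denote the corresponding value of $z$ by $z_k$. We have $E_0\preceq2LI$ and $E_{k_1}\succeq\mu e^{-4\Gamma_{k_1}}I\succeq2LX^{-4}I$. The determinant identity therefore gives

$$\sum_{k<k_1}\log z_k\le k_1\beta+n\Lambda+\log\frac{\det E_0}{\det E_{k_1}}\le k_1\beta+5n\Lambda.$$

Moreover, $m_0\le D/\mu$ and $m_{k_1}\ge w_{k_1}/\beta\ge w_0/2$, so $m_0/m_{k_1}\le X$. Hence (6) gives

$$\sum_{k<k_1}\frac{\beta\nu}{z_k-1}\le\sum_{k<k_1}\log z_k+2\Lambda.$$

Combining the last two inequalities, we obtain

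$$\sum_{k<k_1}\Big(\log z_k+\frac{\nu^2}{64(z_k-1)}\Big)\le\frac{k_1\nu}{32}+12n\Lambda.$$

Each summand is at least $\nu/9$: use its first term if $z_k-1\ge\nu/8$, and its second term otherwise. It follows that $k_1\le151n\Lambda/\nu$. Thus $K\le202n\Lambda/\nu<410nL\Lambda/c$.

Together, (a) and (b) contradict (8). $\square$

The assumptions of Theorem 1 hold with high probability near every strict saddle point.

**Theorem 2** *Let $\bar x$ be a strict saddle point of $f$. Let $A=\nabla^2f(\bar x)$ have smallest eigenvalue $-\mu$, and let $L\ge\max\{1,\|A\|\}$. For $\delta\in(0,1)$, set*

$$X=\frac{128\,nL^4}{c\,\mu^3\delta^2}.$$

*Let $r>0$ be so small that $f$ is $C^2$ on a neighborhood of the ball of radius $rX^9$ around $\bar x$, and $\|\nabla^2f-A\|\le X^{-13}$ on that ball. Draw $x_0$ uniformly from the sphere of radius $r$ around $\bar x$.*

*With probability at least $1-\delta$, the following holds for all runs of Algorithm 1 from $x_0$. Each iterate with $f(x_k)\ge f(\bar x)-3L^2r^2$ satisfies $g_k\ne0$ and $k\le K$, where $K$ is given by (8).*

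**Proof** Write $x_0=\bar x+r\xi$, and let $u_0$ be a unit eigenvector of $A$ for $-\mu$. We have $|\xi^Tu_0|\ge\delta/\sqrt n$ with probability at least $1-\delta$. Indeed, for $n\ge3$ the density of $\xi^Tu_0$ is at most $\sqrt{n/(2\pi)}$, and the cases $n=1,2$ are immediate.

We also have $\|g_0-rA\xi\|\le rX^{-13}\le r\mu\delta/(2\sqrt n)$. On the event above, it follows that

$$w_0\ge\frac{r^2\mu^2\delta^2}{4n},\qquad\|g_0\|\le2Lr,\qquad f(x_0)\le f(\bar x)+L^2r^2.$$

Take $D=4L^2r^2$. Then $X\ge8L^2D/(c\mu w_0)$ and $r+X^8\sqrt D\le rX^9$. Hence (A1) and (A2) hold, and Theorem 1 applies. $\square$

**Remark 4** *If the Hessian is $L_2$-Lipschitz within distance $R$ of $\bar x$, it suffices that*

$$r\le\min\{RX^{-9},\ X^{-22}/L_2\}.$$

*The iteration bound does not depend on $r$. Since BFGS is a descent method, it cannot converge to $\bar x$ once it is below the saddle value. Choosing $\delta$ as a function of $r$ shows that the probability of converging to $\bar x$ is $O(r^{1/44})$ as $r\to0$. Our radius and guaranteed decrease are polynomially smaller than those in [11], so we do not obtain the global complexity bound proved there.*

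We now return to problem (1). Let $v_k$ be the negative of the minimum-norm Clarke subgradient of $F$ at $x_k$. Let $\pi(x;\xi)$ set to zero the entries of $x$ whose signs differ from those of $\xi$. The quasi-Newton step of HONOR [9] is

$$x_{k+1}=\pi(x_k+\alpha p_k;\xi_k),\qquad p_k=\pi(H_kv_k;v_k),\tag{11}$$

where $\xi_k$ is the sign vector of $x_k$, with the signs of $v_k$ at the zero entries. The second formula is called *alignment*. The step size satisfies $F(x_{k+1})\le F(x_k)-c_1\alpha v_k^TH_kv_k$. A proximal gradient step replaces (11) only if some nonzero entry of $x_k$ has magnitude at most $\|v_k\|$.

We call the following variant the *face BFGS step*:

- Alignment is omitted.
- $H_k$ is the full BFGS matrix on the support, started from $I$ and built from gradients of $F$ on the face.
- Condition (4) is required unless the step reaches the boundary of the face.

**Corollary 1** *Let $\bar x$ be a Clarke critical point of (1) with support $S$, and suppose that $|\nabla_il(\bar x)|<\rho'(0)$ for all $i\notin S$. Suppose that the restriction of $F$ to the orthant face of $\bar x$ is $C^2$ near $\bar x$ and has a strict saddle point there. Then, for every $\delta\in(0,1)$ and all sufficiently small $r$, the conclusion of Theorem 2 holds with $n=|S|$ for the hybrid method with face BFGS steps, started uniformly on the sphere of radius $r$ in that face.*

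**Proof** At points of the face near $\bar x$, the vector $v_k$ vanishes off $S$, and $\|v_k\|$ is smaller than every nonzero entry of $x_k$ in magnitude. Hence the proximal gradient step is not used, and $\xi_k=\operatorname{sign}(\bar x)$. There the method is Algorithm 1 for $f(x)=F(\pi(x;\operatorname{sign}(\bar x)))$ on $\mathbb R^S$. By Proposition 3(c), the iterates stay in this region until the decrease is achieved. The claim follows from Theorem 2 and Remark 3. $\square$

For the least squares and logistic losses, the smoothness assumption always holds with LSP. It holds with SCAD and MCP if no $|\bar x_i|$ is a knot of the penalty.

## 5 Comparison with Other Algorithms

We first compare Theorem 1 with Krylov methods and with gradient descent, normalizing $L=1$. Both constructions are of a standard type; see [2, 3]. The proof is provided in Supplement D.

**Proposition 4** *Let $0<\mu\le1/2$ and $0<\delta\le\mu/4$. In each part below, there is a quadratic $f(x)=\frac12x^TAx$ with $\|A\|\le1$ and $\lambda_{\min}(A)=-\mu$, and a point $x_0$ with $\|x_0\|^2\le2$ and $x_0^Tu_0=\delta$, having the stated property.*

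*(i) $f\ge0$ on $x_0+\operatorname{span}\{Ax_0,\dots,A^kx_0\}$ for all $k\le\frac1{8\sqrt\mu}\log\frac1\delta$.*

*(ii) Let $c_1\le1/2$. In dimension $3$, gradient descent with step size $2/(1+\mu)$ satisfies (3), (4) and $f(x_k)>0$ for all $k\le\frac1{8\mu}\log\frac{\sqrt{c_2}}\delta$.*

Theorem 1 applies to both instances with $D=2$ and $\log X=O(\log\frac1\delta)$. On the first instance, BFGS has $O(\mu^{-1/2}\log\frac1\delta)$ iterates with $f\ge0$. Its iterates lie in the Krylov spaces above, so this is sharp up to a constant depending on $c$. On the second instance, BFGS has only $O(\log\frac1\delta)$ such iterates.

We next consider HONOR itself. Its update safeguard [9, Remark 6] leaves $H_k$ unchanged when $s_k^Ty_k<\delta_0$. Here $\delta_0>0$ is fixed, and $y_k$ is the difference of the loss gradients. Without alignment, a fixed positive definite matrix is repelled by a quadratic saddle point, because the lowest eigencomponent grows at every step. The next theorem shows that alignment can reverse this (proof is provided in Supplement E).

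**Theorem 3** *Let $\rho$ be MCP with any parameters $\lambda,\theta>0$, and let $l(x)=\frac12\|Zx-b\|^2$ on $\mathbb R^3$. Run HONOR with unit initial step size, $c_1\le1/2$, any threshold $\delta_0>0$ and the initial matrix*

$$H_0=\begin{pmatrix}9&11&-3\\11&14&-3\\-3&-3&2\end{pmatrix}\succ0.$$

*For a nonempty open set of data $(Z,b)\in\mathbb R^{3\times3}\times\mathbb R^3$, the objective has a nondegenerate strict saddle point $\bar x$ with the following property. There is a nonempty open cone $\mathcal C$ such that HONOR converges to $\bar x$ from every point of $\bar x+\mathcal C$ that is close enough to $\bar x$.*

In this example, the probability of failure from a sphere of radius $r$ stays bounded away from zero as $r\to0$. The theorem makes no claim about scalar initial matrices.

## 6 Conclusions

In this paper, we prove that classical BFGS with any Wolfe line search descends below a strict saddle point at the Lanczos rate, with high probability from a random nearby start. In fixed dimension, the number of iterations is only logarithmic in the flatness of the saddle point. This supports the suggestion of [9] that quasi-Newton updates help on plateaus. Theorem 3 shows that HONOR's alignment and update safeguard can together remove this benefit.

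The analysis does not cover limited memory, updates built from the loss alone, or starting points far from the saddle point. It also bounds iterations rather than line search evaluations. The limited-memory case seems the most important direction for future work.

# Supplementary Material

## A Proof of Proposition 1

**Proof** (i) For every vector $v$,

$$\min_t(v+ts)^TA(v+ts)=v^T\Big(A-\frac{yy^T}{s^Ty}\Big)v,$$

$$\min_t(v+ts)^TB(v+ts)=v^T\Big(B-\frac{gg^T}W\Big)v.$$

Thus $A-yy^T/(s^Ty)\preceq L'(B-gg^T/W)$. Adding $yy^T/(s^Ty)\preceq L'yy^T/(s^Ty)$ proves (i).

(ii) For any $\beta$, define $C_\beta=A+\beta(B-gg^T/W)$. Since $(B-gg^T/W)s=0$, we have

$$C_\beta s=y,\qquad A+\beta B^+=C_\beta+\beta\frac{yy^T}{s^Ty}.\tag{12}$$

Let $\beta$ be admissible. The Cauchy–Schwarz inequality gives $gg^T\preceq mG$, so $G^+\succeq C_\beta\succeq G/z\succ0$. The rank-one update formulas give

$$\det C_\beta=\det G/z,\qquad g^TC_\beta^{-1}g=zm.$$

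By (12), $y^TC_\beta^{-1}y=s^Ty$, and hence $\det G^+=(1+\beta)\det C_\beta$. Finally,

$$(g^+)^T(G^+)^{-1}g^+\le(g+y)^TC_\beta^{-1}(g+y)=zm+2s^Tg+s^Ty\le zm-\nu W.$$

Substituting $W=\beta zm/(z-1)$ and using $1-t\le e^{-t}$ gives (6). $\square$

## B Proof of Proposition 2

**Proof** Let $\phi_i$ be a $B$-orthonormal basis with $A\phi_i=t_iB\phi_i$, and let $\omega_i=(g^T\phi_i)^2$. Then $\sum_i\omega_i=W$ and $\sum_i\omega_it_i=s^Ty/\alpha^2>0$. Put $\bar a=a+\epsilon$, so that $-\bar a\le t_i\le L'$.

We first locate $b$ as the root of a secular equation, as in [19]. For $\beta>\bar a$, the Cauchy–Schwarz inequality gives

$$m(\beta):=g^T(A+\beta B)^{-1}g=\sum_i\frac{\omega_i}{t_i+\beta}\ge\frac{w}{\beta-\bar a+2\epsilon}.\tag{13}$$

The function

$$h(\beta)=\beta\big(W-\beta m(\beta)\big)=\sum_i\frac{\omega_i\beta t_i}{t_i+\beta}$$

is strictly increasing and has a positive limit at infinity. By (13) and $\tau<1$, it is negative for $\beta$ close to $\bar a$. Hence it has a unique zero $b>\bar a$, and every $\beta>b$ is admissible.

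Set $q=b/(b-\bar a)>1$. From $bm(b)=W$ and (13), we obtain

$$\frac1q\ge\frac wW-\frac{2\epsilon}b\ge(1-\tau)\frac wW.\tag{14}$$

We next define $\gamma$. Let $\zeta_i=t_i/(t_i+b)$. Then $1-q\le\zeta_i<1$ and $\sum_i\omega_i\zeta_i=0$. Set

$$S=\sum_{\zeta_i>0}\omega_i\zeta_i=\sum_{\zeta_i<0}\omega_i|\zeta_i|,\qquad V=\sum_i\omega_i\zeta_i^2>0.$$

Splitting $V$ according to the sign of $\zeta_i$ gives $V\le S+(q-1)S=qS$. Define $e^\gamma=qW/V$. Since $\zeta_i\le L'/(L'+b)$, we have

$$e^\gamma\ge W/S\ge1+b/L'.\tag{15}$$

This proves $\gamma>0$ and the second inequality in (ii).

Now let $\psi=(A+bB)^{-1}g$. The equation $bm(b)=W$ implies $C_b\succeq0$ and $C_b\psi=0$. By (12), $y^T\psi=s^TC_b\psi=0$. Therefore $A+bB^+\succeq0$ and $(A+bB^+)\psi=0$. Moreover,

$$(g^+)^T\psi=\frac Wb,\qquad \psi^TB^+\psi=\sum_i\frac{\omega_i(1-\zeta_i)^2}{b^2}-\frac W{b^2}=\frac V{b^2}.$$

Thus $u^+=b\psi/\sqrt V$ satisfies (i). By (14),

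$$((g^+)^Tu^+)^2=\frac{W^2}V=\frac{e^\gamma W}q\ge(1-\tau)e^\gamma w,$$

which completes (ii).

For $\beta=2b$, we have

$$\frac Wz=W-2b\,m(2b)=\sum_i\omega_i\frac{\zeta_i}{2-\zeta_i}.$$

For $1-q\le\zeta<1$, the following two bounds hold:

$$\frac\zeta{2-\zeta}=\frac\zeta2+\frac{\zeta^2}{2(2-\zeta)}\ge\frac\zeta2+\frac{\zeta^2}{4q},\qquad \frac\zeta{2-\zeta}\ge2\max\{\zeta,0\}-1.$$

Write $x=e^{-\gamma}$. Summing these bounds with weights $\omega_i$ and using (15) gives

$$1/z\ge\max\{x/4,\ 2x-1\}.$$

If $x\le3/5$, then $x/4\ge x^4$. If $3/5\le x\le1$, then $2x-1-x^4=(1-x)(x^3+x^2+x-1)\ge0$. Hence $z\le e^{4\gamma}$. $\square$

## C Proof of Proposition 3

**Proof** For $k\le X^2$, we have $(1-\epsilon X)^k\ge1/2$ and $k\epsilon\le1$. Statements (a)–(c) hold for $k=0$. Assume that they hold for some $k<N$. We prove (d) and (e) for $k$, and (a)–(c) for $k+1$. We drop the index on $\alpha,W,g,s,y$.

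(1) *The step stays in $\mathcal B$.* By the Cauchy–Schwarz inequality, $W\ge w_k\ge w_0/2$. The step decreases $f$ by at most $D$, so (3) gives $c_1\alpha W\le D$. By (2),

$$\frac\alpha{1-c_2}\le\frac{2D}{cw_0}\le\frac X{4L},\qquad \|s\|\le\alpha\sqrt{X^9W}\le\frac{DX^{9/2}}{c\sqrt{w_0/2}}\le X^6\sqrt D.\tag{16}$$

This proves the distance bound in (c) for $k+1$, so the segment $[x_k,x_{k+1}]$ lies in $\mathcal B$. Hence $y=A_{k+1}s$ and $\|A_{k+1}-A_k\|\le2X^{-13}$. Since $I\preceq X^9B_k$, we get

$$\pm(A_{k+1}-A_k)\preceq\epsilon B_k,\qquad A_{k+1}\preceq(L+(k+1)\epsilon)B_k\preceq2LB_k.$$

(2) *Proof of (d).* By (4),

$$(1-c_2)\alpha W\le s^Ty\le2L\alpha^2W.$$

Thus $c_1\alpha\ge\nu$ and $W\le2LD/c$. It follows that $e^{\Gamma_k}\le2W/w_0\le\mu X/(2L)$.

Taylor's formula gives

$$2s^Tg+s^Ty=2\big(f(x_{k+1})-f(x_k)\big)+\int_0^1(2t-1)\,s^T\big(\nabla^2f(x_k+ts)-A\big)s\,dt.$$

The integral is at most $X^{-13}\|s\|^2\le X^{-4}\alpha^2W\le c_1\alpha W$, by (16) and (2). Together with (3), this gives $2s^Tg+s^Ty\le-c_1\alpha W\le-\nu W$.

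(3) *Proof of (a), (b) and (e).* Apply Proposition 2 to $(A_{k+1},B_k,g)$ with $a=a_k$, $u=u_k$ and $L'=2L$. Its last hypothesis holds because

$$\tau\le\frac{8\epsilon LD}{c\mu w_0}\le\epsilon X<1.$$

Set $a_{k+1}=b$, $u_{k+1}=u^+$ and $\gamma_k=\gamma$. Propositions 2(i) and 1(i) give (a). Proposition 2(ii) gives the bounds on $w_{k+1}$ and $a_{k+1}$ in (b).

Since $a_{k+1}>a_k+\epsilon$, we have $A_{k+1}+2a_{k+1}B_k\succeq G_k$. Apply Proposition 1(ii) with $\beta=2a_{k+1}$, for which $z\le e^{4\gamma_k}$. This yields $G_{k+1}\succeq e^{-4\gamma_k}G_k$ and (7). The admissibility claim is Proposition 2(iii). Thus (b) and (e) hold.

(4) *The bound on $H_{k+1}$.* By (a) and (b) at index $k$,

$$\mu e^{-4\Gamma_k}I\preceq G_k\preceq(2L+2a_k)B_k\preceq4Le^{\Gamma_k}B_k.$$

Using (d), this improves the bound on $H_k$ to $\|H_k\|\le(4L/\mu)e^{5\Gamma_k}\le X^5$.

Put $\hat s=B_k^{1/2}s$ and $\hat y=B_k^{-1/2}y$. The eigenvalues of $B_k^{-1/2}A_{k+1}B_k^{-1/2}$ lie in $[-a_k-\epsilon,2L]\subset[-LX,LX]$. Hence $\|\hat y\|\le LX\|\hat s\|$. By (4) and (16),

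$$\frac{\|\hat s\|^2}{s^Ty}\le\frac\alpha{1-c_2}\le\frac X{4L}.$$

The projection $I-\hat y\hat s^T/(s^Ty)$ has norm at most $\|\hat s\|\|\hat y\|/(s^Ty)\le X^2/4$. The update in Algorithm 1 therefore gives

$$H_{k+1}\preceq\big(X^4/16+X/4\big)H_k\preceq X^4H_k.$$

Thus $\|H_{k+1}\|\le X^9$, which completes the induction. $\square$

## D Proof of Proposition 4

**Proof** (i) Let $k=\lfloor\log(1/\delta)/(8\sqrt\mu)\rfloor$. Let $A$ be diagonal, with entries $-\mu$ and the $k+1$ Chebyshev nodes of $[\mu,1]$. Give $x_0$ the entry $\delta$ at $-\mu$, and equal entries elsewhere, so that $\|x_0\|=1$.

Each point in question has the form $P(A)x_0$ with $\deg P\le k$. Expand $P$ in the Chebyshev polynomials $1,\sqrt2T_1,\dots,\sqrt2T_k$ of the interval $[\mu,1]$, with coefficient vector $p$. These polynomials are orthonormal for the uniform measure on the nodes.

The affine map from $[\mu,1]$ to $[-1,1]$ sends $-\mu$ to a point of modulus at most $1+8\mu\le\cosh(4\sqrt\mu)$. Hence

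$$P(-\mu)^2\le2\|p\|^2\sum_{j\le k}e^{8j\sqrt\mu}\le\frac{2\|p\|^2}{\delta\sqrt\mu}.$$

It follows that

$$2f(P(A)x_0)\ge\mu\|p\|^2\big(1-\delta^2-2\delta/\sqrt\mu\big)\ge0.$$

(ii) Take $A=\operatorname{diag}(1,\mu,-\mu)$, $x_0=(\mu,1,\delta)$ and $\alpha=2/(1+\mu)$. Then $x_k$ is a positive multiple of $((-1)^k\mu,1,\delta_k)$, where

$$\delta_k=\delta\Big(\frac{1+3\mu}{1-\mu}\Big)^k\le\delta e^{8\mu k}\le\sqrt{c_2}.$$

Hence $f(x_k)>0$. Moreover,

$$\kappa_k:=\frac{g_{k+1}^Tg_k}{\|g_k\|^2}=\frac{(1+\alpha\mu)\delta_k^2}{2+\delta_k^2}\in[0,c_2].$$

This gives (4). The decrease in $f$ equals $\frac12(1+\kappa_k)\alpha\|g_k\|^2$, which gives (3). $\square$

## E Proof of Theorem 3

**Proof** Write $H=H_0$, whose leading principal minors are $9,5,1$. Let

$$a=\begin{pmatrix}-1\\1\\0\end{pmatrix},\qquad C=\begin{pmatrix}-6&0&5\\0&0&0\\5&0&0\end{pmatrix},\qquad A(t)=aa^T+tC.$$

For $t>0$, we have $\det A(t)=-25t^2<0$. Thus $A(t)$ is nonsingular and has a negative eigenvalue. On a quadratic with this Hessian, a step $p$ changes the negative gradient $v$ to $v-A(t)p$.

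At $t=0$, aligned unit steps have the following cycle of period two.

| $v$ | $Hv$ | $p=\pi(Hv;v)$ | $v^Tp-\frac12p^TA(0)p$ | $v^THv$ |
|---|---|---|---|---|
| $(1,1,5)$ | $(5,10,4)$ | $(5,10,4)$ | $22.5$ | $35$ |
| $(6,-4,5)$ | $(-5,-5,4)$ | $(0,-5,4)$ | $27.5$ | $10$ |

All sign conditions and both line search inequalities are strict for $c_1\le1/2$. They therefore persist for small $t$ and for all $v$ in a cone around $v^*=(1,1,5)^T$. With $P=\operatorname{diag}(0,1,1)$, two steps act on this cone by the linear map

$$T(t)=(I-A(t)PH)(I-A(t)H)=I-A(t)J(t),$$

where $J(t)=(I+P)H-PHA(t)H$. Direct computation gives

$$J(0)=\begin{pmatrix}9&11&-3\\16&19&-6\\-6&-6&4\end{pmatrix},\qquad T(0)=I-a\omega^T,\qquad\omega=(7,8,-3)^T.$$

Since $\omega^Ta=1$, the matrix $T(0)$ is the projection onto $\omega^\perp$ along $a$.

We use the following standard fact [20, Chapter II]. Suppose that a semisimple eigenvalue of an analytic matrix family is perturbed, and that the compression of the derivative to its eigenspace has distinct eigenvalues. Then these are the first-order eigenvalue shifts, and the eigenvectors of the compression are the limits of the perturbed eigenvectors.

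Here $T(0)a=0$, so the compression of $T'(0)$ is $-T(0)CJ(0)$ on $\omega^\perp$. With $v'=(-7,8,5)^T$, both $v^*$ and $v'$ lie in $\omega^\perp$, and

$$T(0)CJ(0)v^*=5v^*,\qquad T(0)CJ(0)v'=10v'.$$

The eigenvalues of $T(t)$ are therefore $1-5t+O(t^2)$, $1-10t+O(t^2)$ and $O(t)$. For small $t>0$, the first one lies in $(0,1)$ and is strictly dominant. Its eigenvector tends to $v^*$ as $t\to0$.

Fix such a $t$, and take a narrow cone around this eigenvector in the eigenbasis of $T(t)$. This cone is invariant under $T(t)$, and the pattern in the table holds on it. Hence $v_k\to0$ geometrically from every point of the cone. All these properties persist under small perturbations of $A(t)$.

It remains to realize $A(t)$ by MCP least squares. On the cube $(0,\theta\lambda)^3$, the penalty is $\sum_i(\lambda x_i-x_i^2/(2\theta))$. Thus $F$ is quadratic there, with Hessian $Z^TZ-I/\theta$. Take $t$ so small that $A(t)+I/\theta\succ0$, and set $Z=(A(t)+I/\theta)^{1/2}$. Choose $b$ so that the center $\bar x$ of the cube is critical. This nondegenerate saddle point persists for nearby data.

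Start close enough to $\bar x$, with $v_0$ in the invariant cone. Then all iterates remain close to $\bar x$. Consequently, the orthant projection is inactive, the proximal gradient step is never selected, and $s_k^Ty_k<\delta_0$ for every $k$. HONOR therefore performs exactly the iteration above, and $x_k\to\bar x$. $\square$
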